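\documentclass{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Worst-case optimal convergence rates for sample meshes selected by nonnegative least squares, with application to constrained optimization using model hyperreduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a priori bounds on the number of mesh elements selected by the Lawson--Hanson nonnegative least squares algorithm, a standard method for training hyperreduced models. The analysis is in exact arithmetic. If the Kolmogorov widths of the set of element contributions decay like $n^{-s}$, then every iterate with $K$ nonzero weights has Euclidean training error $O(K^{-s-1/2})$. The exponent is optimal, even among rules with signed weights. More generally, the unmodified algorithm attains every algebraic rate that the best signed rules attain uniformly over submeshes. After one explicit column scaling, it reaches tolerance $\delta$ with at most $1+2\sum_k\ln(1+\sigma_k^2/\delta^2)$ elements, where $\sigma_k$ are the singular values of the volume-weighted training matrix. The rates concern the retained elements: we show that the number of iterations can be exponential in the dimension. We apply the bounds to the empirical quadrature constraints of an augmented Lagrangian trust-region method. We also give an example with $N$ elements in which the usual linear program keeps all of them and nonnegative least squares keeps $O(\ln(N/\delta))$. Finally, fully corrective kernel herding, with exact selection and zero weights discarded, attains the optimal Sobolev quadrature rate on a cube in the number of nodes.
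\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
Design and control problems governed by partial differential equations (PDEs) require many solutions of a large nonlinear system. Projection-based reduced-order models lower this cost, and they can be built along the optimization trajectory \cite{AFS,ZF,WZ23}. Wen and Zahr \cite{WZ24} extended this approach to problems with side constraints through an augmented Lagrangian trust-region method. For nonlinear problems the savings rely on \emph{hyperreduction}, in which each sum over the mesh is replaced by a nonnegatively weighted sum over a small \emph{sample mesh}. In \cite{WZ24} the number of accuracy conditions on the weights grows linearly with the number of side constraints, and the tolerances shrink as the penalty grows and the iterates converge. The experiments there suggest that the sample mesh need not grow in proportion, but its size is not analyzed.

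Two kinds of algorithms are commonly used to find the weights. The empirical quadrature procedure (EQP) \cite{PY,YP}, which is used in \cite{WZ24}, solves a linear program. The others add elements greedily and fit the weights by nonnegative least squares (NNLS) \cite{AKJ,HCF}. In particular, energy-conserving sampling and weighting \cite{FACC,CACF} and later versions of EQP \cite{DY} use the active-set algorithm of Lawson and Hanson \cite{LH}, stopped at a tolerance. For greedy selection of the reduced \emph{basis}, optimal rates in terms of Kolmogorov widths are known \cite{BCDDPW,DPW}. To our knowledge, there is no such result for NNLS selection of the \emph{mesh}. The available bounds are the rank of the training matrix and Frank--Wolfe-type estimates. The latter give an error $O(t^{-1/2})$ after $t$ iterations, or a linear rate that depends on the conditioning of a polytope \cite{CJK,LJ,CP}. The same gap appears in kernel herding, where corrective methods are observed to converge much faster than $t^{-1/2}$ \cite{BLO,TTP}; see \cite{TT} for partial results on fully corrective weights.

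The closest theory concerns signed weights. Siegel and Xu \cite{SX} and Li and Siegel \cite{LS} proved that the orthogonal greedy algorithm converges at the rate of the entropy numbers of the symmetric convex hull of its dictionary. Their proofs rely on nested approximation spaces. This property fails for NNLS, which maintains positivity by discarding elements. Positive rules with fast rates have been constructed by other means, including recombination and random sampling \cite{HOL,Hay,BNT,NSU}, but those results do not apply to the Lawson--Hanson iteration.

This paper makes three contributions. First, we prove that the unmodified Lawson--Hanson algorithm satisfies the volume estimate behind the optimal rates of the orthogonal greedy algorithm, with the iteration count replaced by the number of nonzero weights. Two observations make this possible. The surviving elements form a triangular system when they are ordered by the time of their \emph{last} selection. In addition, a whole inner loop acts on the residual as one self-adjoint operator between $0$ and $I$, however many elements it discards. The determinant argument that completes the proof is that of \cite{LS}. Second, we show that the resulting Euclidean rates are optimal in a worst-case sense, and that they are false as statements about the iteration count. Third, we bound the sample mesh needed for the constraints of \cite{WZ24}, either by singular values or under regularity assumptions on the integrands. We also show that the EQP linear program admits no comparable bound.

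Section~\ref{sec:form} states the training problem. Section~\ref{sec:nnls} presents the algorithm, the error estimates, and their optimality. Section~\ref{sec:al} applies them to the augmented Lagrangian method, Section~\ref{sec:ex} works out two examples analytically, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem formulation}
\label{sec:form}
We first recall the conditions that the weights must satisfy in constrained optimization (Section~\ref{sec:form:eqp}). We then recast them as a sparse approximation problem (Section~\ref{sec:form:sparse}).

\subsection{Governing equations and empirical quadrature constraints}
\label{sec:form:eqp}
Consider the minimization of $j(u,\mu)$ over a state $u$ and bounded parameters $\mu\in\R^{N_\mu}$, subject to a discretized PDE and side constraints $c(u,\mu)=0\in\R^{N_c}$. The PDE residual, $j$, and $c$ are sums over elements $\Omega_1,\dots,\Omega_N$ of a domain $\Omega$. The method of \cite{WZ24} minimizes the augmented Lagrangian $j-\theta^Tc+\frac\tau2\norm{c}^2$ with a trust-region method. At each trust-region center it builds a reduced basis of size $n_\Phi$ and element weights $\rho_e\ge0$.

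The weights must reproduce nine element sums entrywise, each to its own tolerance. These are the volume, the reduced residual, the sensitivity residual, the Lagrangian, its adjoint residual, its gradient reconstruction, the side constraints, and their two partial derivatives. This amounts to
\begin{equation}\label{eq:m}
m=2+2n_\Phi+N_\mu+n_\Phi N_\mu+N_c(1+n_\Phi+N_\mu)
\end{equation}
scalar conditions. Let $\delta>0$ be the smallest tolerance, and multiply each condition by a factor in $(0,1]$ so that its tolerance becomes $\delta$. Let $q_e\in\R^m$ collect the scaled contributions of element $e$. The conditions then read
\begin{equation}\label{eq:eqp}
\Big\|\sum_{e=1}^N(\rho_e-1)q_e\Big\|_\infty\le\delta,\qquad \rho\ge0 .
\end{equation}
The EQP linear program minimizes $\sum_e\rho_e$ subject to (\ref{eq:eqp}). The sample mesh is the support of $\rho$.

\subsection{Sparse approximation formulation}
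\label{sec:form:sparse}
Define the volume fractions, the element densities, and their mean by
\begin{equation}\label{eq:atoms}
w_e=|\Omega_e|/|\Omega|,\qquad a_e=q_e/w_e,\qquad b=\sum_{e=1}^Nw_ea_e .
\end{equation}
If $x\ge0$ and $\norm{b-\sum_ex_ea_e}_2\le\delta$, then $\rho_e=x_e/w_e$ satisfies (\ref{eq:eqp}). We therefore study the approximation of a mean by a short nonnegative combination, in the following setting.

\begin{assume}\label{as:main}
The set $T$, whose members we call \emph{atoms}, is a nonempty compact subset of a real Hilbert space $H$. For some $W>0$, the vector $b/W$ lies in the closed convex hull of $T\cup\{0\}$.
\end{assume}

The choice (\ref{eq:atoms}) satisfies Assumption~\ref{as:main} with $W=1$. Any other column scaling is also covered: the atoms $a_e/\omega_e$, with $\omega_e>0$, give $W=\sum_ew_e\omega_e$. Offline training at many parameter values only lengthens the vectors $q_e$.

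We use three measures of the size of $T$. The Kolmogorov widths are
\[
d_n=\inf_{\dim V\le n}\ \sup_{a\in T}\ \dist(a,V),\qquad n\ge0,
\]
so that $d_0=\max_{a\in T}\norm a$. The entropy number $\varepsilon_n$ is the infimum of the radii for which $2^n$ balls cover the convex hull of $T\cup(-T)$. For a finite set $S\subset T$, $\vol(S)$ is the square root of its Gram determinant.

\section{Hyperreduction by nonnegative least squares}
\label{sec:nnls}
We now state the algorithm (Section~\ref{sec:nnls:alg}), bound its error by the size of its support (Section~\ref{sec:nnls:err}), and examine the sharpness of the bounds (Section~\ref{sec:nnls:opt}). Arithmetic is exact throughout.

\subsection{The Lawson--Hanson algorithm}
\label{sec:nnls:alg}
Algorithm~\ref{alg:lh} is the method of \cite[Chapter 23]{LH} with the early termination used in hyperreduction. Ties in the selection are broken arbitrarily. An \emph{iteration} is one pass through Steps 2--4, and an \emph{iterate} is the triple $(S,x,r)$ at the end of an iteration.

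\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE Atoms $T$, target $b$, tolerance $\delta>0$; start from $S=\emptyset$, $x=0$, $r=b$
\ENSURE Support $S$ and weights $x>0$ with $\norm{b-\sum_{a\in S}x_aa}\le\delta$
\STATE {\bf Termination:} Stop if $\norm r\le\delta$.
\STATE {\bf Selection:} Choose $g\in T$ that maximizes $\ip rg$. Add $g$ to $S$ with $x_g=0$.
\STATE {\bf Correction:} Let $z\in\R^S$ minimize $\norm{b-\sum_{a\in S}z_aa}$. If every $z_a$ is positive, set $x=z$. Otherwise set
\[
\alpha=\min_{a:\,z_a\le0}\frac{x_a}{x_a-z_a},\qquad x\leftarrow x+\alpha(z-x),
\]
remove from $S$ every atom with zero weight, and repeat Step 3.
\STATE {\bf Residual update:} Set $r=b-\sum_{a\in S}x_aa$ and return to Step 1.
\end{algorithmic}
\caption{Lawson--Hanson algorithm with early termination}
\label{alg:lh}
\end{algorithm}

The \emph{fully corrective variant} replaces Step 3 by an exact minimization over $x\ge0$ on $S$, followed by removal of the atoms with zero weight. Theorems~\ref{thm:main} and \ref{thm:opt} and Corollaries~\ref{cor:width} and \ref{cor:svd} hold for both versions.

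\subsection{Error estimation}
\label{sec:nnls:err}
Our main estimate involves only the atoms that are currently in the support. It does not depend on how many others were selected and discarded along the way.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, Algorithm~\ref{alg:lh} is well defined and stops after at most $(Wd_0/\delta)^2$ iterations. Every iterate, with $K=|S|$, satisfies
\begin{equation}\label{eq:main}
\norm r\le\frac{W}{\sqrt K}\,\vol(S)^{1/K}.
\end{equation}
\end{theorem}
\begin{proof} See \ref{app:main}. \end{proof}

Bounds on the volume turn (\ref{eq:main}) into a priori rates. Neither the number of atoms nor the dimension of $H$ enters the constants.

\begin{corollary}\label{cor:width}
Under Assumption~\ref{as:main}, every iterate with $K$ atoms satisfies
\begin{equation}\label{eq:width}
\norm r\le5W\varepsilon_K,\qquad
\norm r\le W\sqrt{\frac{2\ee}K}\,\Big(\prod_{j=1}^Kd_{\floor{j/2}}\Big)^{1/K}.
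\end{equation}
In particular, the following hold for $M,s,c,\beta>0$ and $\eta\ge0$.
\begin{enumerate}
\item[(a)] If $d_n\le\max\{M(n+1)^{-s},\eta\}$ for all $n\ge0$, then
\[
\norm r\le W\max\big\{M(2\ee/K)^{s+1/2},\ \ee^s\eta\,(2\ee/K)^{1/2}\big\}.
\]
\item[(b)] If $d_n\le M\exp(-c(n+1)^\beta)$ for all $n\ge0$, then
\[
\norm r\le WM\sqrt{2\ee/K}\,\exp\big(-c(K/2)^\beta/(1+\beta)\big).
\]
\end{enumerate}
\end{corollary}
\begin{proof} See \ref{app:rates}. \end{proof}

\begin{remark}\label{rem:size}
An iteration adds only one atom, and the residual before the last iteration exceeds the tolerance. Hence, if every iterate with at least $K_0$ atoms meets the tolerance, the output has at most $K_0+1$ atoms. Each error bound is therefore also a bound on the sample mesh.
\end{remark}

Widths measure the worst element, whereas the singular values computed in practice measure an average over the mesh. A column scaling converts one into the other. We scale by ridge leverage scores, which Bach \cite{Bach} used as a sampling density for signed quadrature.

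\begin{corollary}\label{cor:svd}
In the setting (\ref{eq:atoms}), let $\sigma_1^2\ge\dots\ge\sigma_m^2$ be the eigenvalues of $\Sigma=\sum_ew_ea_ea_e^T$. Discard the zero columns, and run Algorithm~\ref{alg:lh} with target $b$, tolerance $\delta$, and atoms $a_e/\omega_e$, where
\[
\omega_e^2=a_e^T(\Sigma+\delta^2I)^{-1}a_e .
\]
Then the number of elements in the output satisfies
\begin{equation}\label{eq:logdet}
K\le1+2\sum_{k=1}^m\ln\big(1+\sigma_k^2/\delta^2\big).
\end{equation}
If $\sigma_k\le Mk^{-s}$ with $s>1/2$, then $K\le1+C_s(M/\delta)^{1/s}$, where $C_s$ depends only on $s$.
\end{corollary}
\begin{proof} See \ref{app:rates}. \end{proof}

\begin{remark}
The standard guarantee for a positive rule that integrates the leading singular vectors exactly bounds the squared error by a multiple of $\sum_{k\ge K}\sigma_k^2$ \cite{HOL}. This gives $K=O(\delta^{-2/(2s-1)})$. For the slow decay $\sigma_k\sim1/k$ of a moving jump in one dimension, that is $O(\delta^{-2})$ elements, while (\ref{eq:logdet}) gives $O(\delta^{-1})$.
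\end{remark}

\subsection{Optimality}
\label{sec:nnls:opt}
The exponents above cannot be improved by any method. Take $2K$ orthogonal atoms of equal length $\ell$, and let $b$ be their mean. Every combination of $K$ of them, with weights of any sign, has error at least $\ell/(2\sqrt K)$. Thus (\ref{eq:main}) is sharp up to a factor of two. With $\ell=M(2K)^{-s}$ we have $d_n\le M(n+1)^{-s}$, and the error is at least $2^{-s-1}MK^{-s-1/2}$. With $\ell=M(2K)^{1/2-s}$ we have $\sigma_k\le Mk^{-s}$, and the error is at least $M(2K)^{-s}/\sqrt2$.

The algorithm is also rate-optimal for each individual set of atoms, in the following sense. Define
\begin{equation}\label{eq:h}
h_n=\sup_{\substack{F\subset T\\0<|F|<\infty}}\ \min_{\substack{v\in\R^F\\|\operatorname{supp}v|\le n}}\Big\|\frac1{|F|}\sum_{a\in F}a-\sum_{a\in F}v_aa\Big\|.
\end{equation}
This is the smallest error with which every equally weighted submesh can be compressed to $n$ of its own elements. It allows exhaustive search and signed weights of any size.

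\begin{theorem}\label{thm:opt}
Under Assumption~\ref{as:main}, every iterate with $K$ atoms satisfies
\[
\norm r\le\sqrt2\,W\Big(\prod_{j=1}^Kh_{\floor{j/8}}\Big)^{1/K}.
\]
In particular, if $h_n\le M(n+1)^{-s}$ for all $n\ge0$ and some $s>0$, then $\norm r\le\sqrt2\,WM(8\ee/K)^s$.
\end{theorem}
\begin{proof} See \ref{app:rates}. \end{proof}

Hence positivity and greedy selection together cost only a constant factor relative to any algebraic bound on $h_n$. The benchmark is a worst case over submeshes. We do not claim that the algorithm approximates the sparsest rule for one particular $b$.

It is essential to count retained atoms. The next theorem shows that the iteration count can be large even when the widths decay exponentially. Its recursion follows the pattern that De Loera, Haddock, and Rademacher \cite{DHR} used for Wolfe's algorithm with the minimum-norm insertion rule.

\begin{theorem}\label{thm:iter}
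For every integer $L\ge0$ there are $2L+1$ atoms in the unit ball of $\R^{2L+1}$ and a target $b$ with the following properties. Assumption~\ref{as:main} holds with $W=1$, and $d_{2k+1}\le12^{-k}$ for all $k\ge0$. For every $0<\delta<144^{-L}$, Algorithm~\ref{alg:lh} takes exactly $3\cdot2^L-2$ iterations, with no ties in the selection.
\end{theorem}
\begin{proof} See \ref{app:iter}. \end{proof}

For $L\ge1$ and $\delta=144^{-L}/2$, these problems take more than $\delta^{-1/8}$ iterations, although the support never has more than $O(\ln(1/\delta))$ atoms.

\section{Sample meshes in the augmented Lagrangian trust-region method}
\label{sec:al}
We return to the constraints (\ref{eq:eqp}). We first treat the maximum norm directly (Section~\ref{sec:al:max}) and then bound the sample mesh at a trust-region center (Section~\ref{sec:al:size}).

\subsection{Training with many side constraints}
\label{sec:al:max}
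Passing from the maximum norm to the Euclidean norm can cost a factor $\sqrt m$, and $m$ grows with $N_c$. To avoid this, set $p=\max\{2,\ln m\}$ and let $J$ be the gradient of $\frac12\norm\cdot_p^2$ on $\R^m$. The \emph{$\ell_p$ variant} of Algorithm~\ref{alg:lh} selects an atom $g$ that maximizes $\ip{J(r)}g$. It then minimizes $\norm{b-\sum_{a\in S}x_aa}_p$ over $x\ge0$ and removes the atoms with zero weight. It stops when $\norm r_\infty\le\delta$. Let $d_n^\infty$ denote the widths of $T$ in the maximum norm.

\begin{theorem}\label{thm:max}
Under Assumption~\ref{as:main} with $H=\R^m$, the $\ell_p$ variant terminates, and every iterate with $K$ atoms satisfies
\[
\norm r_\infty\le7\sqrt p\,W\Big(\prod_{j=1}^Kd^\infty_{\floor{j/2}}\Big)^{1/K}.
\]
\end{theorem}
\begin{proof} See \ref{app:al}. \end{proof}

This bound depends on $m$ only through $\sqrt{p}$, but it lacks the factor $K^{-1/2}$ of (\ref{eq:width}).

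\subsection{Size of the sample mesh}
\label{sec:al:size}
Corollary~\ref{cor:svd} applies at every trust-region center without further hypotheses. Explicit rates follow when the integrands are regular in space. For $\nu>0$, let $C^\nu$ consist of the functions whose derivatives up to order $\lceil\nu\rceil-1$ are bounded and H\"older continuous with exponent $\nu-\lceil\nu\rceil+1$.

\begin{assume}\label{as:reg}
The domain $\Omega$ lies in a closed cube $Q\subset\R^D$. There is a function $G:Q\to\R^m$ whose components have $C^\nu(Q)$ norm at most $M$, such that each $a_e$ is within Euclidean distance $\eta\ge0$ of the average of $G$ over $\Omega_e$.
\end{assume}

The parameter $\eta$ allows for discretization error in the element contributions.

\begin{theorem}\label{thm:al}
Let Assumption~\ref{as:reg} hold at a trust-region center. Applied to (\ref{eq:atoms}), Algorithm~\ref{alg:lh} and its $\ell_p$ variant return weights $\rho_e=x_e/w_e$ that satisfy (\ref{eq:eqp}). The number $K$ of nonzero weights is bounded as follows, with $C$ depending only on $Q$ and $\nu$.
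\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:lh} gives $K\le1+C\max\big\{(\sqrt m\,M/\delta)^{2D/(2\nu+D)},\,(\eta/\delta)^2\big\}$.
\item[(b)] If $\eta=0$, the $\ell_p$ variant gives $K\le1+C(\sqrt p\,M/\delta)^{D/\nu}$.
\item[(c)] Suppose that $\eta=0$ and that the components of $G$ are holomorphic and bounded by $M$ on a complex neighborhood of $Q$. Then Algorithm~\ref{alg:lh} gives $K\le C'\ln^D(\ee+\sqrt m\,M/\delta)$, where $C'$ depends only on $Q$ and the neighborhood.
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{app:al}. \end{proof}

\begin{remark}
The convergence argument of \cite{WZ24} uses the weights only through the constraints (\ref{eq:eqp}) and through regularity hypotheses imposed on all feasible weights. It is therefore unaffected when the linear program is replaced by either algorithm. The penalty and the criticality measure determine $\delta$, and $N_c$ determines $m$ through (\ref{eq:m}). For fixed $M$, $\eta$, and $\delta$, the bounds are independent of the mesh. They are sublinear in $N_c$ in case (a) and polylogarithmic in cases (b) and (c).
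\end{remark}

\begin{remark}
Assumption~\ref{as:reg} is a hypothesis on the integrands, and we do not derive it from the PDE. The constants $M$ and $\eta$ may depend on the reduced basis, the multipliers, and the penalty.
\end{remark}

\section{Examples}
\label{sec:ex}
The first example compares Algorithm~\ref{alg:lh} with the linear program. The second applies the theory to an infinite set of atoms.

\subsection{Local averages as side constraints}
Divide a circle into $N\ge2$ equal elements with centers $y_e=2\pi e/N$, and let $P(y)=\sum_{k\in\mathbb Z}2^{-|k|}\cos(ky)$. Consider the volume row together with $N$ smooth local averages,
\begin{equation}\label{eq:poisson}
q_e=\frac1N\big(1,\ P(y_e-y_1),\dots,P(y_e-y_N)\big).
\end{equation}
Rows of this form arise when side constraints on local averages are evaluated at a uniform state.

\begin{proposition}
For (\ref{eq:poisson}) and any $\delta\in(0,1)$, the EQP linear program has a unique solution, and all of its $N$ weights are positive. Algorithm~\ref{alg:lh} satisfies the same constraints with $O(\ln(N/\delta))$ elements.
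\end{proposition}
\begin{proof}
The matrix $A_{ie}=P(y_e-y_i)/N$ is symmetric and circulant, with eigenvalues $\lambda_j=\sum_{k\equiv j\,(\mathrm{mod}\,N)}2^{-|k|}>0$. It is therefore invertible, and its row and column sums equal $\lambda_0\ge1$. Summing the inequalities $[A(\rho-\mathbf1)]_i\ge-\delta$ gives $\sum_e\rho_e\ge N(1-\delta/\lambda_0)$. Equality holds only if $A(\rho-\mathbf1)=-\delta\mathbf1$, that is, if $\rho=(1-\delta/\lambda_0)\mathbf1$. This vector is positive and satisfies every constraint, so it is the unique solution.

Now truncate the series for $P$ to $|k|\le l$. The truncated vectors $a_e=Nq_e$ lie in a space of dimension at most $2l+2$, and each entry changes by at most $2^{1-l}$. Since also $d_0\le4\sqrt N$, we get $d_n\le8\sqrt N\,2^{-(n+1)/2}$. Corollary~\ref{cor:width}(b) and Remark~\ref{rem:size} complete the proof.
\end{proof}

\subsection{Kernel herding}
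Let $H$ be a reproducing kernel Hilbert space on $[0,1]^D$ with kernel $\mathcal K$. Let $T=\{\mathcal K(y,\cdot):y\in[0,1]^D\}$, and let $b$ be the mean of $\mathcal K(y,\cdot)$ under a Borel probability measure. A quadrature rule with weights $\lambda_a$ has worst-case error $\norm{b-\sum_a\lambda_aa}$ on the unit ball of $H$. Corrective kernel herding \cite{BLO} reduces this error over convex weights, starting from one node. It uses either Wolfe's algorithm \cite{Wolfe} or the fully corrective Frank--Wolfe method. In both cases we assume that new nodes are found by exact linear minimization and that nodes with zero weight are discarded.

\begin{proposition}
Let $H$ be norm-equivalent to the Sobolev space $H^\nu([0,1]^D)$ with $\nu>D/2$. Then every iterate of either method that has $K$ nodes has worst-case error at most $CK^{-\nu/D}$, where $C$ depends only on $H$.
\end{proposition}
\begin{proof}
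We use the classical reduction of the nearest point problem to NNLS. In $H\times\R$, take the atoms $(a-b,1)$ and the target $(0,1)$, which satisfy Assumption~\ref{as:main} with $W=1$. Write the weights as $\kappa\lambda$ with $\sum_a\lambda_a=1$, and put $f=\sum_a\lambda_aa-b$. The squared residual is $\kappa^2\norm f^2+(1-\kappa)^2$. Its minimum over $\kappa$ is $\norm f^2/(1+\norm f^2)<1$, attained at $\kappa=1/(1+\norm f^2)>0$. Weights with zero sum give a squared residual of at least $1$.

Hence the least squares solution on a support is a positive multiple of the affine minimizer of $\norm f$, and the NNLS solution is a positive multiple of the convex minimizer. The first selection is an arbitrary tie, and later selections minimize $\ip fa$. By Lemma~\ref{lem:scale}, Algorithm~\ref{alg:lh} reproduces Wolfe's algorithm. Its fully corrective variant reproduces the Frank--Wolfe method. In both cases $\norm f\le(1+4d_0^2)^{1/2}\norm r$, where $d_n$ denotes the widths of $T$.

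Piecewise polynomial approximation provides maps $\Pi_n\phi=\sum_{i\le n}\ip\phi{v_i}\psi_i$ with $\sup|\phi-\Pi_n\phi|\le C(n+1)^{1/2-\nu/D}\norm\phi$ for $\phi\in H$. By duality, $\norm{\mathcal K(y,\cdot)-\sum_i\psi_i(y)v_i}\le C(n+1)^{1/2-\nu/D}$, which bounds $d_n$. The $(n+1)$th width of the lifted atoms is at most $d_n$. Now apply Corollary~\ref{cor:width}(a) with $s=\nu/D-1/2$ and $\eta=0$.
\end{proof}

For the Lebesgue measure, no deterministic rule with $K$ nodes has a better order than $K^{-\nu/D}$ \cite{Novak}.

\section{Conclusion}
\label{sec:concl}
The Lawson--Hanson algorithm selects sample meshes whose Euclidean training error decays at the worst-case optimal algebraic rate in the number of retained elements. No randomization or modification is needed. With a column scaling, the size of the sample mesh is bounded by the singular values of the training matrix. These results give a priori bounds for the constraints that arise in augmented Lagrangian optimization, where the linear program may keep the whole mesh.

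Several questions remain. The maximum-norm estimate lacks the factor $K^{-1/2}$ of the Euclidean one, and we do not know whether that loss is real. Theorem~\ref{thm:iter} shows that the widths do not control training time as they control the sample mesh, so a variant with both guarantees would be useful. We have not analyzed rounding errors or run numerical experiments.

\appendix
\section{Proof of the volume estimate}
\label{app:main}
We first describe a single iteration.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{as:main} hold. Suppose that $S$ is linearly independent, $x>0$ on $S$, and $r=b-\sum_{a\in S}x_aa$ is nonzero and orthogonal to $S$. Then one iteration of Algorithm~\ref{alg:lh}, or of its fully corrective variant, is well defined. If it selects $g$ and produces $(S^+,x^+,r^+)$, then
\begin{enumerate}
\item[(i)] $\ip rg\ge\norm r^2/W$;
\item[(ii)] $g\in S^+\subset S\cup\{g\}$, the set $S^+$ is linearly independent, $x^+>0$ on $S^+$, and $r^+\perp S^+$;
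\item[(iii)] $\norm{r-r^+}^2\le\norm r^2-\norm{r^+}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $r\perp S$, we have $\norm r^2=\ip rb\le W\max\{0,\ip rg\}$, which gives (i). In particular $g\notin\spn S$, so $S\cup\{g\}$ is linearly independent and every least squares problem in the iteration has a unique solution.

Consider Step 3. In its first pass, $z_g=\ip rg/\dist(g,\spn S)^2>0$. The ratio test therefore involves only atoms with positive weight, and $\alpha\in(0,1]$. After each pass all remaining weights are positive, so the same is true in later passes. Every pass but the last removes an atom, so the loop ends. Each pass moves $x$ toward the minimizer of a convex quadratic. Hence the residual norm never increases, and it decreases strictly in the first pass. No point of $\spn S$ has a residual smaller than $\norm r$, so $g$ is never removed. The loop ends at a least squares solution with positive weights, which proves (ii).

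For (iii), let $V_0\supset V_1\supset\dots\supset V_l$ be the spans of the supports in the successive passes, and let $P_i$ be the orthogonal projector onto $V_i$. Let $f_i\in V_i$ be the fit at the start of pass $i$, and let $\alpha_i\in(0,1]$ be the step length, with $\alpha_l=1$. Then $f_{i+1}=f_i+\alpha_i(P_ib-f_i)$. Since $P_if_i=f_i$, this says that $b-f_{i+1}=(I-\alpha_iP_i)(b-f_i)$. Therefore
\[
r^+=Br,\qquad B=\prod_{i=0}^l(I-\alpha_iP_i).
\]
Orthogonal projectors onto nested subspaces commute. Thus $B$ is a product of commuting self-adjoint operators between $0$ and $I$, and it is itself self-adjoint with $0\preceq B\preceq I$. It follows that
\[
\norm r^2-\norm{r^+}^2-\norm{r-r^+}^2=2\ip{r-r^+}{r^+}=2\ip{(B-B^2)r}r\ge0 .
\]

In the fully corrective variant, the optimality conditions give $\ip{r^+}a\le0$ on $S\cup\{g\}$, with equality on $S^+$. The residual norm decreases strictly by (i), so $g\in S^+$ as before. Finally, $\ip{r-r^+}{r^+}=-\sum_{a\in S}x_a\ip a{r^+}\ge0$, which is (iii).
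\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By induction, Lemma~\ref{lem:step} applies to every iteration. Let $S_t$ and $r_t$ be the support and residual after iteration $t$, with $S_0=\emptyset$ and $r_0=b$, and put $E_t=\norm{r_t}^2$. The sequence $E_t$ is decreasing. Fix an iteration $t^*$. We may assume $E_{t^*}>0$.

Each atom of $S_{t^*}$ was selected at least once. List these atoms as $g_1,\dots,g_K$ so that the iterations $t_1<\dots<t_K\le t^*$ at which they were \emph{last} selected are increasing. An atom can enter the support only by being selected. Hence $g_i\in S_t$ for all $t_i\le t\le t^*$. Define
\[
\ell_j=\dist(g_j,\spn\{g_1,\dots,g_{j-1}\})>0,\qquad\text{so that}\qquad\prod_{j=1}^K\ell_j=\vol(S_{t^*}).
\]

Fix $j$ and write $t=t_j$. The atoms $g_1,\dots,g_{j-1}$ belong to both $S_{t-1}$ and $S_t$, so they are orthogonal to $r_{t-1}-r_t$. Also $g_j\perp r_t$. Parts (i) and (iii) of Lemma~\ref{lem:step} now give
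\[
\frac{E_{t-1}}W\le\ip{r_{t-1}}{g_j}=\ip{r_{t-1}-r_t}{g_j}\le\ell_j\norm{r_{t-1}-r_t}\le\ell_j\sqrt{E_{t-1}-E_t}.
\]
Consequently,
\begin{equation}\label{eq:recip}
\frac1{E_t}-\frac1{E_{t-1}}\ge\frac{E_{t-1}-E_t}{E_{t-1}^2}\ge\frac1{W^2\ell_j^2}.
\end{equation}
At all other iterations the left side is nonnegative. Summing over $t\le t^*$ and using the arithmetic--geometric mean inequality yields
\[
\frac1{E_{t^*}}\ge\frac1{W^2}\sum_{j=1}^K\frac1{\ell_j^2}\ge\frac K{W^2\vol(S_{t^*})^{2/K}},
\]
which is (\ref{eq:main}).

The derivation of (\ref{eq:recip}) also applies to every iteration with $E_t>0$ if $\ell_j$ is replaced by $d_0$. Since $E_0\le W^2d_0^2$, we get $E_t\le W^2d_0^2/(t+1)$. Iteration $t+1$ is carried out only if $E_t>\delta^2$, which requires $t+1<(Wd_0/\delta)^2$.
\end{proof}

\section{Proofs of the convergence rates and their optimality}
\label{app:rates}
Let $S=\{g_1,\dots,g_K\}\subset T$, and let $s_1\ge\dots\ge s_K$ be the singular values of the map $\Gamma:\R^K\to H$, $\Gamma c=\sum_ic_ig_i$. Then $\vol(S)=\prod_js_j$. We repeatedly use $K!\ge(K/\ee)^K$.

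\begin{proof}[Proof of Corollary~\ref{cor:width}]
The entropy bound follows \cite[Lemma 2.1]{LS}. The convex hull of $S\cup(-S)$ has $K$-dimensional volume $2^K\vol(S)/K!$. For any $\varepsilon>\varepsilon_K$ it is covered by $2^K$ balls of radius $\varepsilon$ in $\spn S$, each of volume at most $(2\pi\ee/K)^{K/2}\varepsilon^K$. Since $K!\le K^K$, we obtain $\vol(S)^{1/K}\le\sqrt{2\pi\ee K}\,\varepsilon_K\le5\sqrt K\varepsilon_K$.

The width bound is in the spirit of \cite{DPW}. By the Eckart--Young theorem, $\sum_{i>n}s_i^2\le Kd_n^2$. With $n=\floor{j/2}$, the sum contains $j-n\ge j/2$ terms that are at least $s_j^2$. Hence $s_j^2\le(2K/j)\,d_{\floor{j/2}}^2$, and
\begin{equation}\label{eq:volwidth}
\vol(S)^{1/K}\le\sqrt{2\ee}\,\Big(\prod_{j=1}^Kd_{\floor{j/2}}\Big)^{1/K}.
\end{equation}
Theorem~\ref{thm:main} now gives both inequalities in (\ref{eq:width}).

For (a), the inequality $\floor{j/2}+1\ge j/2$ gives $d_{\floor{j/2}}\le(K/j)^s\max\{M(2/K)^s,\eta\}$ for $j\le K$. The geometric mean of the numbers $K/j$ is at most $\ee$. For (b), use $K^{-1}\sum_{j=1}^K(j/2)^\beta\ge(K/2)^\beta/(1+\beta)$.
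\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:svd}]
We may assume $b\ne0$. Put $\gamma=\sum_k\ln(1+\sigma_k^2/\delta^2)$. The scaled atoms satisfy Assumption~\ref{as:main} with $W=\sum_ew_e\omega_e$. By the Cauchy--Schwarz inequality and $y/(1+y)\le\ln(1+y)$,
\[
W^2\le\sum_ew_e\omega_e^2=\operatorname{tr}\big[\Sigma(\Sigma+\delta^2I)^{-1}\big]\le\gamma .
\]
Each scaled atom is $(\Sigma+\delta^2I)^{1/2}$ applied to a unit vector. For a support $S$ of size $K$, collect these unit vectors in a matrix $U$, and let the columns of $Z$ be an orthonormal basis of its range. Eigenvalue interlacing and Hadamard's inequality give
\[
\vol(S)^2=\det\big(Z^T(\Sigma+\delta^2I)Z\big)\det(U^TU)\le\prod_{k=1}^K(\sigma_k^2+\delta^2)\le\delta^{2K}\ee^\gamma .
\]
By Theorem~\ref{thm:main}, $\norm r^2\le\delta^2(\gamma/K)\ee^{\gamma/K}$. This is less than $\delta^2$ when $K\ge2\gamma$, so Remark~\ref{rem:size} gives (\ref{eq:logdet}). If $\sigma_k\le Mk^{-s}$, then
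\[
\gamma\le\int_0^\infty\ln\big(1+(M/\delta)^2y^{-2s}\big)\,dy=(M/\delta)^{1/s}\int_0^\infty\ln(1+y^{-2s})\,dy,
\]
and the last integral is finite for $s>1/2$.
\end{proof}

For Theorem~\ref{thm:opt} we use the following case of the restricted invertibility theorem of Spielman and Srivastava \cite{SS}. \emph{If $v_1,\dots,v_K\in\R^j$ satisfy $\sum_iv_iv_i^T=I$, then there is an index set $\mathcal I$ with $|\mathcal I|\ge\floor{j/4}$ such that $\|\sum_{i\in\mathcal I}c_iv_i\|^2\ge\frac j{4K}\sum_{i\in\mathcal I}c_i^2$ for all $c$.}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We claim that $s_j^2\le2Kh_{\floor{j/8}}^2$ for $1\le j\le K$. For $j<8$ this follows from $s_j^2\le Kd_0^2$ and $h_0=d_0$.

Let $j\ge8$ and $n=\floor{j/8}$. Let $v_1,\dots,v_K\in\R^j$ be the rows of the matrix whose columns are the first $j$ right singular vectors of $\Gamma$. Then $\sum_iv_iv_i^T=I$ and $\norm{\Gamma c}\ge s_j\norm{\sum_ic_iv_i}$. Choose $\mathcal I$ as above, and shrink it so that $|\mathcal I|=2n$. Take $F=\{g_i:i\in\mathcal I\}$ in (\ref{eq:h}). The error of any rule with at most $n$ atoms of $F$ has the form $\Gamma c$, where $c$ is supported on $\mathcal I$ and at least $n$ of its entries equal $1/(2n)$. Hence $\norm c^2\ge1/(4n)\ge2/j$, and
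\[
h_n^2\ge s_j^2\cdot\frac j{4K}\cdot\frac2j=\frac{s_j^2}{2K}.
\]
This proves the claim. Multiplying over $j$ and applying Theorem~\ref{thm:main} gives the first assertion. The second follows from $\floor{j/8}+1\ge j/8$.
\end{proof}

\section{Proof of the lower bound on the number of iterations}
\label{app:iter}
\begin{lemma}\label{lem:scale}
Suppose that $x$ and $z$ in a pass of Step 3 are replaced by $\kappa x$ and $\kappa'z$, with $\kappa,\kappa'>0$. Then the same atoms are removed, and the new weights change only by a positive factor.
\end{lemma}
\begin{proof}
The point $(1-\alpha)\kappa x+\alpha\kappa'z$ is a positive multiple of $(1-\alpha')x+\alpha'z$, where $\alpha'=\alpha\kappa'/((1-\alpha)\kappa+\alpha\kappa')$. The map $\alpha\mapsto\alpha'$ is an increasing bijection of $[0,1]$. The two segments therefore pass through the same sign patterns in the same order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
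We call $\ip ra$ the correlation of the atom $a$. By induction on $L$, we construct a basis $T_L$ of $\R^{2L+1}$ inside the unit ball and a unit vector $b_L$ with three properties.
\begin{enumerate}
\item[(P1)] The coordinates of $b_L$ in the basis $T_L$ are positive and sum to at most $12^L$.
\item[(P2)] $\ip a{b_L}>0$ for every $a\in T_L$.
\item[(P3)] With target $b_L$ and tolerance zero, the algorithm reaches $r=0$ after $n_L=3\cdot2^L-2$ iterations. In each of them the maximizer is unique and has correlation at least $12^{-L}$.
\end{enumerate}
For $L=0$ take $T_0=\{1\}$ and $b_0=1$. Given $T_L$ and $b_L$, append two zero coordinates to the old atoms, put $\epsilon=12^{-L}/4$, and define
\[
v=(b_L,1,0),\qquad v'=(-b_L,0,1),\qquad \bar b=(b_L,2,2),
\]
\[
T_{L+1}=T_L\cup\{\epsilon v,\ \epsilon v'/2\},\qquad b_{L+1}=\bar b/3 .
\]
Since $\bar b=(b_L,0,0)+2v+2v'$, the coordinates of $b_{L+1}$ are positive and sum to at most $(12^L+6/\epsilon)/3\le12^{L+1}$. This is (P1). Property (P2) follows from $\ip v{\bar b}=3$ and $\ip{v'}{\bar b}=1$. For (P3) we run the algorithm with target $\bar b$. We must show that every selected correlation is at least $3\cdot12^{-(L+1)}=\epsilon$. The run has four stages.

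\emph{Stage 1.} While only old atoms are in use, the residual is $(r,2,2)$, where $r$ is a residual of the old run and $\ip r{b_L}=\norm r^2\in[0,1]$. The two new atoms have correlations at most $3\epsilon$ and $\epsilon$. Until $r=0$, the best old atom has correlation at least $4\epsilon$. Hence the old run is repeated, which takes $n_L$ iterations.

\emph{Stage 2.} The residual is now $(0,2,2)$. The old atoms have correlation $0$, and the new ones have correlations $2\epsilon$ and $\epsilon$, so $\epsilon v$ is selected. The least squares fit is $(b_L,2,0)=-(b_L,0,0)+2v$. Its old weights are the negatives of the current ones, so they all vanish at $\alpha=1/2$. The iteration ends with the fit $\frac32v$ and the residual $(-b_L/2,1/2,2)$.

\emph{Stage 3.} By (P2), the old atoms have negative correlation. The atom $\epsilon v'/2$ has correlation $5\epsilon/4$ and is selected. The least squares fit is $\frac73v+\frac53v'$, and nothing is removed.

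\emph{Stage 4.} For any $F\subset T_L$, let $f$ be the orthogonal projection of $b_L$ onto $\spn F$. Put $\xi=\ip f{b_L}\in[0,1]$ and $\kappa=1/(3-2\xi)\in[1/3,1]$. Because $1-2\kappa(1-\xi)=\kappa$, we have
\[
\bar b-\kappa(f,0,0)-\big(2+\kappa(1-\xi)\big)v-\big(2-\kappa(1-\xi)\big)v'=\kappa\,\big(b_L-f,\ \xi-1,\ 1-\xi\big).
\]
The right side is orthogonal to $F$, $v$, and $v'$. The identity therefore describes the least squares solution on $F$ together with the two new atoms. The new atoms have positive weights in every such solution, so they are never removed. The weights and correlations of the old atoms are $\kappa$ times those of the old problem. By Lemma~\ref{lem:scale}, the algorithm repeats the old run from $F=\emptyset$. This takes $n_L$ iterations, with correlations at least $12^{-L}/3\ge\epsilon$, and ends with zero residual.

The total is $2n_L+2=n_{L+1}$ iterations, which proves (P3).

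Finally, take $T=T_L$ and $b=12^{-L}b_L$. By (P1), Assumption~\ref{as:main} holds with $W=1$. By (P3) and $\norm a\le1$, every residual before the last has norm at least $144^{-L}$, so the algorithm does not stop early. For $k<L$, the atoms outside $T_k$ have norm at most $\sqrt2\cdot12^{-k}/4$, so $d_{2k+1}\le12^{-k}$. For $k\ge L$ this width is zero.
\end{proof}

\section{Proofs of the estimates for constrained optimization}
\label{app:al}
\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $p'=p/(p-1)$. The choice of $p$ gives $\norm y_\infty\le\norm y_p\le\ee\norm y_\infty$ on $\R^m$. The function $\frac12\norm\cdot_p^2$ is convex and $(p-1)$-smooth with respect to $\norm\cdot_p$. Consequently \cite[Chapter 5]{Beck},
\begin{equation}\label{eq:coco}
\tfrac12\norm r_p^2-\tfrac12\norm{r^+}_p^2-\ip{J(r^+)}{r-r^+}\ge\frac{\norm{J(r)-J(r^+)}_{p'}^2}{2(p-1)}
\end{equation}
for all $r,r^+\in\R^m$. By homogeneity, $\ip{J(r)}r=\norm r_p^2$.

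Put $E_t=\norm{r_t}_p^2$. The optimality conditions of the correction show that $\ip{J(r_t)}a$ is zero for $a\in S_t$ and nonpositive for $a\in S_{t-1}$. Hence $E_{t-1}=\ip{J(r_{t-1})}b$, and the atom $g$ selected in iteration $t$ satisfies $\ip{J(r_{t-1})}g\ge E_{t-1}/W>0$. The previous fit is optimal over $\spn S_{t-1}$ and the objective decreases strictly, so $g\in S_t$. Moreover, $\ip{J(r_t)}{r_{t-1}-r_t}\ge0$. By (\ref{eq:coco}), the vector $\phi_t=J(r_{t-1})-J(r_t)$ therefore satisfies
\begin{equation}\label{eq:phi}
\ip{\phi_t}g\ge E_{t-1}/W,\qquad\norm{\phi_t}_{p'}^2\le p\,(E_{t-1}-E_t).
\end{equation}
Since $T$ is bounded, (\ref{eq:phi}) implies $E_t=O(1/t)$ as in \ref{app:main}, so the algorithm terminates.

Fix an iterate with $r\ne0$, and order its atoms $g_1,\dots,g_K$ by the iterations $t_1<\dots<t_K$ of their last selection. Put $u_j=\phi_{t_j}/\norm{\phi_{t_j}}_{p'}$ and $\ell_j=\ip{u_j}{g_j}>0$. By (\ref{eq:phi}), inequality (\ref{eq:recip}) holds with $W^2$ replaced by $pW^2$. Summing as before gives
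\[
\norm r_p\le W\sqrt{p/K}\,\Big(\prod_{j=1}^K\ell_j\Big)^{1/K}.
\]
Define $U:\R^m\to\R^K$ by $(Uy)_j=\ip{u_j}y$. For $i<j$, the atom $g_i$ lies in both $S_{t_j-1}$ and $S_{t_j}$, so $\ip{u_j}{g_i}=0$. The matrix with columns $Ug_1,\dots,Ug_K$ is thus triangular, with determinant $\prod_j\ell_j$. Since $\norm{Uy}_2\le\ee\sqrt K\norm y_\infty$, the Euclidean widths of $UT$ are at most $\ee\sqrt K\,d_n^\infty$. Applying (\ref{eq:volwidth}) to $UT$ proves the theorem, because $\ee\sqrt{2\ee}<7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:al}]
Both algorithms terminate with $\norm r_\infty\le\delta$, which is (\ref{eq:eqp}).

Divide $Q$ into $l^D$ equal subcubes, and replace $G$ on each by a Taylor polynomial of degree $\lceil\nu\rceil-1$. The error in each component is at most $CMl^{-\nu}$. The approximation takes its values in the span of its vector coefficients, a subspace of $\R^m$ of dimension at most $Cl^D$. Its element averages lie in the same subspace. For small $n$ we use instead that each component of $G$ is bounded by $M$. It follows that
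\[
d_n\le C\sqrt m\,M(n+1)^{-\nu/D}+\eta,\qquad\text{and}\qquad d_n^\infty\le CM(n+1)^{-\nu/D}\quad\text{if }\eta=0 .
\]
Part (a) follows from Corollary~\ref{cor:width}(a) with $s=\nu/D$ and Remark~\ref{rem:size}. For (b), Theorem~\ref{thm:max} gives $\norm r_\infty\le C\sqrt p\,MK^{-\nu/D}$, and Remark~\ref{rem:size} applies again.

In case (c), the tensor Chebyshev expansion of $G$, truncated to degree less than $l$ in each variable, has $l^D$ vector coefficients. Its error in each component is at most $C'M\ee^{-cl}$, where $C'$ and $c>0$ depend only on $Q$ and the neighborhood. After adjusting these constants, $d_n\le C'\sqrt m\,M\exp(-c(n+1)^{1/D})$. Corollary~\ref{cor:width}(b) and Remark~\ref{rem:size} give the result.
\end{proof}

\end{document}
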